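\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Win}{Win}
\DeclareMathOperator{\Lose}{Lose}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Runtime Bounds for a Coevolutionary Genetic Algorithm without Margins on Impartial Combinatorial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

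\begin{document}
\maketitle

\begin{abstract}
Coevolutionary algorithms train game strategies by letting the members of a population play one another and breeding from the winners. The known runtime guarantees on combinatorial games concern an idealisation of this process, UMDA, which samples all genes independently. The general guarantee also relies on margins, which keep every move in use however often it is punished.

We analyse a genetic algorithm with an explicit population, two-parent uniform crossover, standard mutation, and no margins. Each parent is chosen by a single game, whose winner is selected with a fixed probability $p\in(1/2,2/3)$. With a suitably small mutation rate and a suitably large population, the algorithm finds (with high probability) an optimal strategy for any $n$-position impartial game within $n^{O(\kappa+1)}$ games, where $\kappa$ is a new invariant called the refutation depth. This bound is polynomial for Subtraction Nim, two-heap Nim, and Wythoff's game, and quasipolynomial for Chomp and Turning Turtles. The proof shows that the losing side supplies the necessary exploration. We also prove that $\kappa$ cannot be replaced by switchability, the invariant in the bound for UMDA, but that a bound in terms of switchability does hold if training games begin with random openings.
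\end{abstract}

\section{Introduction}\label{sect:intro}

In a combinatorial game, two players move alternately, nothing is hidden, and nothing is left to chance. Such games are a traditional proving ground for learning by self-play, and coevolution is a long-established way of organising it. A coevolutionary algorithm (CoEA) keeps a population of strategies, lets them compete, and builds the next generation from the successful ones by crossover and mutation. The hope is for an arms race, in which the population finds its own weaknesses and then repairs them~\cite{RB}. The danger is that it cycles, forgets, or stops testing the moves that matter.

Benford and Lehre~\cite{BL} gave the first runtime analysis in this setting. They showed that the Univariate Marginal Distribution Algorithm (UMDA) finds an optimal strategy for an impartial game with $n$ positions within $n^{O(\overline{s}+1)}$ games, where $\overline{s}$ is an invariant called switchability. Their proof rests on two features that a conventional CoEA lacks.

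The first is \emph{independence}. UMDA samples the move at each position separately. In an explicit population the genes are correlated, and a bad move at a rarely visited position may spread because its carriers are strong elsewhere. The second is the use of \emph{margins}. UMDA keeps the probability of every move above a fixed level, so every position is visited from time to time. Margins also leave a learned move undisturbed between visits. Mutation, by contrast, erodes all genes at the same rate, whether or not they are being tested.

This leaves open whether selection, crossover, and mutation can learn a combinatorial game unaided. Our main result gives a bound for doing so on every impartial game.

\begin{theorem}[Corollary~\ref{cor:main}, informal version]\label{thm:informal}
Let $\mathcal{A}$ be the genetic algorithm of Section~\ref{sect:ga}, in which the winner of a game is selected with a fixed probability $p\in(1/2,2/3)$. Let $G$ be an impartial game with $n$ positions and refutation depth $\kappa$. For a suitable mutation rate and population size, with high probability $\mathcal{A}$ finds an optimal strategy for $G$ within $n^{O(\kappa+1)}$ games.
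\end{theorem}

The refutation depth is defined in Section~\ref{sect:depth}. It is at most half the length of the longest play, and it is bounded by an absolute constant for several games with very long plays.

To see the mechanism, suppose that players alternately remove one or two items from a heap, and that whoever removes the last item wins. Imagine a population in which everyone facing six items moves to five, and loses. A mutant who moves to four does no worse, so such mutants accumulate. If the population's reply at four is wrong, they expose the error. In general, a mistake by the winning side is removed by selection, whereas an experiment by the losing side is free, and becomes far more frequent than the mutation rate. Benford and Lehre suggested that feedback of this kind should assist learning~\cite[Section~7]{BL}. In our proof it replaces margins altogether.

It is natural to ask whether the new invariant is needed. Our second result shows that switchability does not suffice, and that a simple change to the training games makes it sufficient.

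\begin{theorem}[Theorem~\ref{thm:lower} and Corollary~\ref{cor:openings}, informal version]
Let $\mathcal{A}$ be as above.
\begin{enumerate}[label=\emph{(\roman*)}]
\item There are games with $\overline{s}\le3$ on which $\mathcal{A}$ needs $2^{n^{\Omega(1)}}$ games, for every mutation rate $\epsilon\le1/2$ and every population size above a fixed polynomial in $n/\epsilon$.
\item If each training game begins with a random number of random moves, then for suitable parameters $\mathcal{A}$ solves every impartial game of maximum degree $\Delta$ within $(n\Delta^{\overline{s}})^{O(1)}$ games.
\end{enumerate}
\end{theorem}

The scope of these results should be made clear. As in~\cite{BL}, a strategy is a table with one entry per position, so backward induction solves the same games much faster. Our exponents are large and have not been optimised, and the mutation rates in our upper bounds are far below $1/n$. The strength of selection is a constant independent of the game, but tournaments that always select the winner are not covered.

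After reviewing related work and notation, we recall impartial games in Section~\ref{sect:games}. Section~\ref{sect:ga} states the algorithm and develops a substitute for independence. Section~\ref{sect:depth} introduces the refutation depth, and Section~\ref{sect:main} proves the main result. Section~\ref{sect:switch} examines the role of switchability, and Section~\ref{sect:apps} treats particular games.

\subsection{Related work}

\textbf{Runtime analysis of coevolutionary algorithms.} CoEAs with explicit populations have been analysed on benchmarks such as \textsc{Bilinear}~\cite{L} and \textsc{Diagonal}~\cite{LL}, with mutation as the only variation operator. For combinatorial games, the closest work besides~\cite{BL} is~\cite{BL2}. There, by studying how individuals profit from their opponents' mistakes, Benford and Lehre improve the bound for the game Reciprocal LeadingOnes from $O(n^5\log^2n)$ to $O(n^2\log^3n)$. That result concerns UMDA with an additional stabilising operator. We know of no earlier runtime bound for a CoEA with two-parent crossover on combinatorial games.

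\textbf{Populations with crossover.} Level-based analysis~\cite{CDEL} covers genetic algorithms whose progress can be measured by a fixed sequence of levels. A different tradition studies the infinite-population model~\cite{V}. Rabani, Rabinovich, and Sinclair~\cite{RRS} showed that small populations simulate this model when there is no selection, while simulating general quadratic systems is PSPACE-complete~\cite{ARV}. When selection is sufficiently weak, the genes of an infinite population become nearly independent~\cite{N} and follow a multiplicative update rule~\cite{CLPV}. Section~\ref{sect:ga} obtains a coarser conclusion for finite populations under selection of constant strength. It uses two established ideas: representing an individual by its tree of ancestors, as in~\cite{RRS}, and weighting individuals by Fisher's reproductive value (see~\cite{BE}).

\textbf{Mutation and exploration in games.} The importance of neutral change in extensive-form games is well known in evolutionary game theory~\cite{NS,H}, where the results describe long-run behaviour in a fixed game. Our lower bound is an instance of the pathology called disengagement~\cite{CB}. Its proof follows Haldane's observation that the losses caused by a harmful gene are governed by the rate at which mutation creates it~\cite{Hal}. Random openings are a form of the exploring starts used in reinforcement learning~\cite{SB}.

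\subsection{Notation}

For a distribution $\rho$ on a finite set, we write $\rho(E)$ for the probability of a subset $E$ and $\rho(h)$ for the mean of a function $h$. We put $\|\rho-\rho'\|_1=\sum_x|\rho(x)-\rho'(x)|$. The \emph{empirical distribution} of a list is the distribution of a uniformly chosen entry. From Section~\ref{sect:ga} onwards, $p\in(1/2,2/3)$ is fixed, and all constants may depend on $p$.

\section{Impartial combinatorial games}\label{sect:games}

We use the framework of~\cite{BL}. An \emph{impartial game} is an acyclic directed graph $G=(V,F,v_0)$ with $n\ge2$ positions, where $F(u)$ is the set of \emph{options} of $u$ and every position is reachable from the start $v_0$. We regard each position as reachable from itself, and write $F(Z)=\bigcup_{z\in Z}F(z)$ and $\Delta=\max_u|F(u)|$. A position without options is a \emph{sink}, and $\Int(G)$ is the set of remaining, \emph{interior}, positions. The players move alternately, and a player who is to move at a sink loses. A position is a \emph{P-position} if none of its options is a P-position, and an \emph{N-position} otherwise. The player to move can force a win exactly at the N-positions.

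A \emph{strategy} is an element $x$ of $\X_G=\prod_{u\in\Int(G)}F(u)$; it moves from $u$ to $x(u)$. Let $f_G(x,y)=1$ if $x$, moving first from $v_0$, defeats $y$, and let $f_G(x,y)=-1$ otherwise. The set of optimal strategies is
\[
\Opt(G)=\{x\in\X_G:f_G(x,y)=1\text{ for all }y\in\X_G\}.
\]
In runtime statements we assume that $v_0$ is an N-position. If it is not, we add a new start whose only option is $v_0$.

We will repeatedly use the following observation. Suppose that every $u\in F(Z)$ has an option in $Z$. Then a player who moves into $Z$ can return to $Z$ on each later turn, and wins by doing so. In particular, $Z$ consists of P-positions.

\subsection{Switchability}

A set of edges is a \emph{$v$-switcher} if $v$ lies on every play from $v_0$ to a sink that uses an edge of the set whenever one is available. Its depth is the largest number of its edges on one directed path. The \emph{switchability} $s(v)$ is the least depth of a $v$-switcher, and $\overline{s}=\max_vs(v)$. We need only the following facts.

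\begin{theorem}[{\cite[Proposition~4.4, Lemma~4.5, Corollary~5.5]{BL}}]\label{thm:BL}
Let $G$ be an impartial game.
\begin{enumerate}[label=\emph{(\roman*)}]
\item $s(v)$ is at most the distance from $v_0$ to $v$.
\item Uniformly random play from $v_0$ visits $v$ with probability at least $\Delta^{-s(v)}$.
\item For $K>0$ and suitable parameters, UMDA finds an element of $\Opt(G)$ within
\[O\bigl((K+\overline{s}+1)(20\Delta n)^{2+3\overline{s}}\log^2n\bigr)\]
games with probability at least $1-n^{-K}$.
\end{enumerate}
\end{theorem}

\section{The genetic algorithm}\label{sect:ga}

Algorithm~\ref{alg:ga} is a generational genetic algorithm with stochastic binary tournaments~\cite{GD}. It operates on a finite product $\X=\prod_{i\in I}S_i$, whose coordinates we call \emph{genes}, and it observes only the result of each game. For use in Section~\ref{sect:openings}, we allow $f$ to depend on a random seed that is drawn afresh for every game.

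\begin{algorithm}[ht]
\caption{Coevolutionary genetic algorithm}\label{alg:ga}
\begin{algorithmic}[1]
\Require Domain $\X=\prod_{i\in I}S_i$ and function $f:\X\times\X\to\{-1,1\}$.
\Require Population size $\mu$, mutation rate $\epsilon\in(0,1/2]$, and selection probability $p$.
\State Sample $P_0(1),\ldots,P_0(\mu)$ independently and uniformly from $\X$.
\For{$t=0,1,2,\ldots$}
 \For{$j=1,\ldots,\mu$}
  \For{$l=1,2$}
   \State Sample $x$ and $y$ independently and uniformly from $P_t$.
   \State Evaluate $f(x,y)$. The winner is $x$ if the value is $1$, and $y$ otherwise.
   \State Let parent $l$ be the winner with probability $p$, and the loser otherwise.
  \EndFor
  \State Copy each gene of $P_{t+1}(j)$ from a parent chosen by an independent fair coin.
  \State Independently for each $i$, with probability $\epsilon$ resample gene $i$ uniformly from $S_i$.
 \EndFor
\EndFor
\end{algorithmic}
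\end{algorithm}

Let $\Psi\rho$ denote the distribution of an offspring when its four tournament entrants are sampled independently from $\rho$. Let $w_\rho(x)$ be the probability that $x$ defeats an opponent $y\sim\rho$ when a fair coin decides who moves first. Each parent then has distribution $\tilde\rho(x)=\phi_\rho(x)\rho(x)$, where
\begin{equation}\label{eq:fitness}
\phi_\rho(x)=2(1-p)+(4p-2)w_\rho(x)\in[2(1-p),2p].
\end{equation}
We write $\lambda=p/(1-p)$. Our assumption on $p$ says that $1<\lambda<2$.

Let $\nu_t$ be the empirical distribution of $P_t$. Let $\psi_0$ be uniform on $\X$, and let $\psi_{t+1}=\Psi\nu_t$. Given the earlier generations, $P_t$ consists of $\mu$ independent samples from $\psi_t$.

Our aim is to describe the evolution of one gene by the effect of changing that gene alone. Given $\rho$ and $i\in I$, consider the following \emph{exchange experiment}. Sample $x\sim\rho$, and obtain $x'$ by resampling gene $i$ from its conditional distribution under $\rho$ given the other genes. The pair $(x,x')$ is exchangeable. Now let both $x$ and $x'$ play against the same independent opponent $y\sim\rho$, with the same fair coin for the order of play and the same seed. For $B\subseteq S_i$, put
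\begin{align*}
\Gamma^+_\rho(i,B)&=\prob(x'_i\in B,\ x_i\notin B,\ \text{$x'$ wins, and $x$ loses}),\\
\Gamma^-_\rho(i,B)&=\prob(x'_i\in B,\ x_i\notin B,\ \text{$x'$ loses, and $x$ wins}).
\end{align*}

\begin{proposition}\label{prop:model}
There are constants $C_0\ge8$ and $c\in(0,1)$ with the following property. Let $N,d\ge2$, and suppose that at most $N$ of the sets $S_i$ have more than one element and that none has more than $d$. Put $A=N^{C_0}$. Let $\xi\in(0,1/2]$, let $\mu\ge(Nd/(\epsilon\xi))^{C_0}$, let $t_{\max}\in\mathbb{N}$, and let $\mathcal{E}$ be a family of subsets of $\X$.

With probability at least $1-(t_{\max}+1)(|\mathcal{E}|+1)e^{-\sqrt\mu}$, the run admits distributions $\rho_t$ on $\X$ of full support, with $\rho_0$ uniform, and distributions $q_t(i,\cdot)$ and $q'_t(i,\cdot)$ on $S_i$, such that the following hold up to generation $t_{\max}$ for all $i\in I$ and $B\subseteq S_i$.
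\begin{enumerate}[label=\textup{\textbf{A\arabic*}}]
\item\label{A1} $|\nu_t(E)-\rho_t(E)|\le\xi$ for every $E\in\mathcal{E}$.
\item\label{A2} If $x\sim\rho_t$ then, conditional on any values of the other genes, the probability that $x_i\in B$ lies between $q_t(i,B)/A$ and $A\,q_t(i,B)^c$.
\item\label{A3} $q'_t(i,B)\ge q_t(i,B)/2$ and $q'_t(i,B)\ge q_t(i,B)+\Gamma^+_{\rho_t}(i,B)/A-A\,\Gamma^-_{\rho_t}(i,B)$.
\item\label{A4} $q_{t+1}(i,B)$ differs from $(1-\epsilon)q'_t(i,B)+\epsilon|B|/|S_i|$ by at most $\xi$.
\end{enumerate}
\end{proposition}

Here $\rho_t$ is a smoothed version of the population, and $q_t$ and $q'_t$ are weighted gene frequencies before and after selection. Property~\ref{A2} replaces independence, while \ref{A3} replaces the replicator equation of~\cite[Lemma~3.2]{BL}. It is essential that $A$ does not depend on $\epsilon$ or $\xi$.

In proving the proposition we discard genes with only one value, for which all statements are trivial. The first lemma shows that a few generations of crossover hide the difference between a distribution and a sample from it.

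\begin{lemma}\label{lm:sampling}
Let $k\ge1$, $M=4^k\le\mu$, and $\Lambda=\lambda^kd/\epsilon$. If $\nu$ is the empirical distribution of $\mu$ independent samples from any distribution $\psi$, then
\[
\E\|\Psi^k\nu-\Psi^k\psi\|_1\le N^2p^k+\frac{M^2}{\mu}+\sqrt{e^{\Lambda M^2/\mu}-1}.
\]
\end{lemma}
\begin{proof}
For any $\rho$, a sample from $\Psi^k\rho$ is produced by a $4$-ary tree of depth $k$. The $M$ leaves hold independent samples from $\rho$, and each internal node performs two tournaments, a crossover, and a mutation. By following the selected parents and the crossover coins, and disregarding mutations, we trace each gene of the output back to a leaf. Let $D$ be the event that these leaves are distinct.

Let $\pi_k$ be the probability that two given genes are traced to the same leaf. They come from the same parent with probability $1/2$. Each of the two entrants for that parent is selected with probability at most $p$, conditional on its whole subtree. Hence $\pi_k\le p\pi_{k-1}$, and $D$ fails with probability at most $\binom N2p^k$, whatever $\rho$ is.

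For a list $\mathbf{a}$ of leaf values, let $K_x(\mathbf{a})$ be the probability that $D$ holds and the output is $x$. We claim that changing one leaf multiplies $K_x(\mathbf{a})$ by at most $\Lambda$. Fix which entrant is selected in every tournament, all crossover coins, and all mutations and their new values except at the root. This pattern determines whether $D$ holds. Its probability depends on the changed leaf through at most $k$ tournaments, each contributing a factor in $[1-p,p]$. If $D$ holds, then the individual at the root before mutation changes in at most one gene. The probability that it mutates to $x$ therefore changes by a factor of at most $d/\epsilon$. Summing over patterns proves the claim.

Let $U_x$ be the average of $K_x$ over all injective assignments of the $\mu$ samples to the leaves. Then $m_x=\E U_x$ is the probability that $D$ holds and the output is $x$ when the leaves have distribution $\psi$. Suppose that two assignments share $J$ samples. Replacing the shared samples in one of them by fresh ones shows that the product of their values of $K_x$ has expectation at most $\Lambda^Jm_x^2$. For two independent random assignments, $\prob(J\ge j)\le\binom Mj(M/\mu)^j$. Thus
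\[
\E U_x^2\le m_x^2\sum_{j\ge0}\Lambda^j\binom Mj\Bigl(\frac M\mu\Bigr)^j\le m_x^2\,e^{\Lambda M^2/\mu}.
\]
As $\sum_xm_x\le1$, we obtain $\sum_x\E|U_x-m_x|\le(e^{\Lambda M^2/\mu}-1)^{1/2}$. Finally, $\Psi^k\nu$ assigns samples to leaves with replacement, which fails to be injective with probability at most $M^2/(2\mu)$. This contributes at most $M^2/\mu$ to the distance. The failure of $D$ under $\nu$ and under $\psi$ contributes at most $N^2p^k$.
\end{proof}

The second lemma limits what the other genes reveal about a given one.

\begin{lemma}\label{lm:conditional}
Let $j\ge1$ and $x\sim\Psi^j\rho$. Let $\bar z=\prob(x_i\in B)$, and let $z$ be the same probability conditional on any values of the other genes. Then $z\le16^j\bar z+N(\lambda/2)^j$, and if $2^j\ge2N$ then $z\ge16^{-j}\bar z/2$. If $\rho$ is uniform, then $16^{-j}\bar z/2\le z\le16^j\bar z$ for every $j$.
\end{lemma}
\begin{proof}
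Put $b=|B|/|S_i|$. For $S\subseteq I\setminus\{i\}$, let $z_j(x_S)$ be the probability under $\Psi^j\rho$ that gene $i$ lies in $B$, given that the genes in $S$ have the values $x_S$. Write $\bar z_j$ for the case $S=\emptyset$. Let $\tilde z_j(x_S)$ be the corresponding probability after one further round of selection. By~\eqref{eq:fitness}, it lies between $z_j(x_S)/\lambda$ and $\lambda z_j(x_S)$.

Consider an offspring $x$. Let $y$ be the parent that supplies gene $i$, and let $S'$ be the set of genes in $S$ that $y$ supplies. Conditioning on the crossover coins, on $y_{S'}$, on the other parent, and on the mutations in $S$, we find
\[
z_{j+1}(x_S)=(1-\epsilon)\,\E[\tilde z_j(y_{S'})\mid x_S]+\epsilon b.
\]
The coin for gene $i$ is independent of everything that determines $x_S$, and reversing it replaces $S'$ by $S\setminus S'$. Hence $\E[\,|S'|\mid x_S]=|S|/2$. By induction on $j$,
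\begin{equation}\label{eq:two-sided}
4^{-j}\bar z_0(1-2^{-j}|S|)\le z_j(x_S)\le2^j(\bar z_0+j\epsilon b)+(\lambda/2)^j|S|,
\end{equation}
where the case $j=0$ is an equality if $S=\emptyset$ and trivial otherwise. Also $z_j(x_S)\ge\epsilon b$ for $j\ge1$.

Taking $S=\emptyset$ gives $\bar z_0\le4^j\bar z$ and $\epsilon b\le\bar z$. So $2^j(\bar z_0+j\epsilon b)\le16^j\bar z$, which proves the upper bound. If $2^j\ge2N$, then $\bar z_0\le2\cdot4^jz$ and $\epsilon b\le z$. So $\bar z\le2^j(\bar z_0+j\epsilon b)\le2\cdot16^jz$. If $\rho$ is uniform, then $z_0(x_S)=\bar z_0$ for all $S$, and the same argument applies with the terms involving $|S|$ deleted from~\eqref{eq:two-sided}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Let $\ell$ be the least integer with $N(\lambda/2)^\ell\le1/2$, and put $R=2\lambda^\ell=N^{O(1)}$. Let $k$ be the least integer with $N^2p^k\le\xi/(8R)$ and $32^k\ge d/\epsilon$. Then $2^k\ge2N$, and the numbers $M$ and $\Lambda$ of Lemma~\ref{lm:sampling} are polynomial in $Nd/(\epsilon\xi)$. Define
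\[
\rho_t=\Psi^t\psi_0\quad(t<k),\qquad\rho_t=\Psi^k\nu_{t-k}\quad(t\ge k).
\]

\textbf{\ref{A1}:} Condition on the generations before $P_t$, and let $0\le j\le k$. Changing one member of $P_t$ changes $\Psi^j\nu_t$ by at most $2M/\mu$ in norm, since the tree uses that member with probability at most $M/\mu$. Comparing sampling with and without replacement also gives $|\E\,(\Psi^j\nu_t)(E)-(\Psi^j\psi_t)(E)|\le M^2/\mu$. We apply Lemma~\ref{lm:sampling}, Theorem~\ref{thm:mcdiarmid}, and a union bound. If $C_0$ is large enough, then with the stated probability
\[
\|\Psi^k\nu_t-\Psi^k\psi_t\|_1\le\frac{\xi}{2R}\qquad\text{and}\qquad|(\Psi^j\nu_t)(E)-(\Psi^j\psi_t)(E)|\le\frac\xi k
\]
for all $t\le t_{\max}$, $j<k$, and $E\in\mathcal{E}$. We assume this from now on. Property~\ref{A1} follows from the identity
\[
\nu_t-\rho_t=\sum_{j=0}^{\min\{t,k-1\}}(\Psi^j\nu_{t-j}-\Psi^j\psi_{t-j}).
\]
Moreover, $\Psi\rho_{t-1}$ equals $\rho_t$ if $1\le t<k$ and equals $\Psi^k\psi_{t-k}$ if $t\ge k$. Therefore
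\begin{equation}\label{eq:orbit}
\|\rho_{t+1}-\Psi\rho_t\|_1\le\xi/(2R)\qquad(t<t_{\max}).
\end{equation}

\textbf{Definition of $q_t$ and $q'_t$:} Fix $i$, and call the values of the other genes the \emph{background}. Write $\phi_t=\phi_{\rho_t}$, and let $\bar\phi_t(b)$ be the conditional mean of $\phi_t$ under $\rho_t$ given the background $b$. Let $K_t$ be the Markov kernel that crosses a background with that of an independent mate drawn from $\tilde\rho_t$ and then mutates it. Define positive functions of the background by
\[
h_{t_{\max}}=1,\qquad k_t=K_th_{t+1},\qquad h_t=\bar\phi_tk_t.
\]
Writing $\one_B$ for the indicator that gene $i$ lies in $B$, set
\[
q_t(i,B)=\frac{\rho_t(\one_Bh_t)}{\rho_t(h_t)},\qquad q'_t(i,B)=\frac{\rho_t(\one_B\phi_tk_t)}{\rho_t(h_t)}.
\]
Both are distributions, because $\rho_t(\phi_tk_t)=\rho_t(h_t)$.

We show by backward induction that $\max h_t\le R\min h_t$. For $t>t_{\max}-\ell$ this follows from~\eqref{eq:fitness}. Otherwise, run the kernels $K_t,\ldots,K_{t+\ell-1}$ from two backgrounds $b_0$ and $b'_0$, using the same mates, coins, and mutations. Then $b_\ell=b'_\ell$ except with probability at most $N2^{-\ell}$. Since $h_t(b_0)=\E[h_{t+\ell}(b_\ell)\prod_{j<\ell}\bar\phi_{t+j}(b_j)]$, we have
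\[
h_t(b_0)\le\lambda^\ell h_t(b'_0)+N2^{-\ell}(2p)^\ell\max h_{t+\ell},\qquad h_t(b'_0)\ge(2-2p)^\ell\min h_{t+\ell}.
\]
Thus $h_t(b_0)/h_t(b'_0)\le\lambda^\ell+N(\lambda/2)^\ell R\le R$.

\textbf{\ref{A2}:} We may assume $B\ne\emptyset$. Let $\bar z=\rho_t(\one_B)\ge\epsilon/d$, so that $\bar z/R\le q_t(i,B)\le R\bar z$. For each $j\le k$, either $\rho_t$ is an image under $\Psi^j$, or it is obtained from the uniform distribution in fewer than $j$ steps. In both cases the first two bounds of Lemma~\ref{lm:conditional} hold. Taking $j=\lceil\log_2(2N)\rceil$ gives the lower bound in~\ref{A2}. For the upper bound, define $c$ by $32^c=2/\lambda$, and take the largest $j\ge0$ with $32^j\bar z\le1$. Then $j\le k$, and the conditional probability is at most
\[
2^{-j}+N(\lambda/2)^j\le(N+1)32^{-cj}\le(N+1)(32\bar z)^c\le2(N+1)R\,q_t(i,B)^c.
\]

\textbf{\ref{A3}:} The first inequality holds because $\phi_t\ge\bar\phi_t/\lambda$. For the second, let $b$ be the common background in the exchange experiment. Outcomes with both $x_i\in B$ and $x'_i\in B$ cancel by symmetry, so
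\[
q'_t(i,B)-q_t(i,B)=\E\Bigl[\one(x'_i\in B,\ x_i\notin B)\,\bigl(\phi_t(x')-\phi_t(x)\bigr)\frac{k_t(b)}{\rho_t(h_t)}\Bigr].
\]
The last fraction lies in $[1/(2R),2R]$. By~\eqref{eq:fitness}, the expectation is at least $(4p-2)(\Gamma^+/(2R)-2R\,\Gamma^-)$, which suffices for large $C_0$.

\textbf{\ref{A4}:} Conditioning on the parent that supplies gene $i$ gives
\[
\frac{(\Psi\rho_t)(\one_Bh_{t+1})}{(\Psi\rho_t)(h_{t+1})}=(1-\epsilon)q'_t(i,B)+\epsilon\frac{|B|}{|S_i|}.
\]
Replacing $\Psi\rho_t$ by $\rho_{t+1}$ changes this ratio by at most $2R\|\rho_{t+1}-\Psi\rho_t\|_1$. Now apply~\eqref{eq:orbit}.
\end{proof}

We now specialise to $\X=\X_G$, allowing the starting position to be a random seed. The \emph{play at time $t$} is the play between two independent samples from $\rho_t$. For $u\in\Int(G)$ and $B\subseteq V$, write $\overline B=V\setminus B$, read $q_t(u,B)$ as $q_t(u,B\cap F(u))$, and put
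\[
\hat q_t(u,B)=\min\{1,A\,q_t(u,B)^c\}.
\]
No position is visited twice. Hence~\ref{A2} implies that, conditional on any history of the play that has just reached $u$,
\begin{equation}\label{eq:next-move}
q_t(u,B)/A\le\prob(\text{the next move is into }B)\le\hat q_t(u,B).
\end{equation}
Let $\Win_t(u,B)$ be the probability that the play at time $t$ visits $u$ and that the player to move there moves into $B$ and wins. Define $\Lose_t(u,B)$ similarly, and omit $B$ when $B=V$.

\begin{lemma}\label{lm:selection}
If \ref{A2} and \ref{A3} hold, then for all $u\in\Int(G)$ and $B\subseteq V$,
\begin{align}
q'_t(u,B)-q_t(u,B)&\ge\frac{q_t(u,B)}{2A^2}\Lose_t(u,\overline B)-2A\,\hat q_t(u,\overline B)\Lose_t(u,B),\label{eq:lose}\\
q'_t(u,B)-q_t(u,B)&\ge\frac{q_t(u,\overline B)}{2A^2}\Win_t(u,B)-2A\,\hat q_t(u,B)\Win_t(u,\overline B).\label{eq:win}
\end{align}
\end{lemma}
\begin{proof}
In the exchange experiment at $u$, the strategy $x$ is called on to move at $u$ if and only if $x'$ is. Otherwise their results agree. Let $Q$ be the event that they are called on, that $x'(u)\in B$, and that $x(u)\notin B$. Then
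\[
\Gamma^-\le\prob(Q,\ x'\text{ loses}),\qquad\Gamma^+\ge\prob(Q,\ x\text{ loses})-\prob(Q,\ x'\text{ loses}).
\]
Condition on $x$, $y$, the coin, and the seed, and apply~\ref{A2} to $x'(u)$. This gives $\prob(Q,\ x\text{ loses})\ge q_t(u,B)\Lose_t(u,\overline B)/(2A)$, where the factor $2$ accounts for the coin. Exchanging $x$ and $x'$ gives $\prob(Q,\ x'\text{ loses})\le\hat q_t(u,\overline B)\Lose_t(u,B)$. Now~\eqref{eq:lose} follows from~\ref{A3}. We obtain~\eqref{eq:win} in the same way from $\Gamma^-\le\prob(Q,\ x\text{ wins})$ and $\Gamma^+\ge\prob(Q,\ x'\text{ wins})-\prob(Q,\ x\text{ wins})$.
\end{proof}

\section{Refutation depth}\label{sect:depth}

Switchability lets us force any move of either player. Without margins, we can rely on much less. We will be able to force an arbitrary move only where a player is already about to lose in a way that the population understands. The refutation depth counts how many such interventions are needed to expose a flaw in a strategy.

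For $y\in\X_G$, let $Z(y)$ be the set of positions from which $y$, moving second, defeats every opponent. Since $G$ is acyclic, $Z(y)$ is the unique set $Z$ satisfying
\begin{equation}\label{eq:held}
z\in Z\iff\text{every $u\in F(z)$ is interior and has $y(u)\in Z$.}
\end{equation}
It contains every sink and consists of P-positions. An opponent of $y$ who manages to move into $Z(y)$ can win by copying $y$ from then on.

\begin{definition}\label{def:depth}
Let $y\in\X_G$ and $Z=Z(y)$. A position $w\notin Z$ is \emph{on the brink} if some path of length two leads from $w$ into $Z$. Let $L_0$ be the set of positions with an option in $Z$. For $j\ge1$, let $L_j$ consist of $L_{j-1}$ together with every $w$ that has an interior option $u$ such that
\begin{enumerate}[label=\textup{\textbf{B\arabic*}}]
\item\label{B1} $y(u)\notin Z$, and
\item\label{B2} every brink position reachable from $y(u)$ lies in $L_{j-1}$.
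\end{enumerate}
The \emph{refutation depth} $\kappa(G)$ is the least $j$ such that, for every $y\in\X_G$, all brink positions lie in $L_j$.
\end{definition}

Informally, a challenger at $w$ chooses a move that $y$ does not answer by entering $Z$. Play then continues arbitrarily to another brink position, where the challenger chooses again. The challenger succeeds on reaching a position with an option in $Z$.

Adding a forced first move to a game that starts at a P-position increases $\kappa$ by at most one, since the new start lies in $L_0$ if $v_0\in Z$ and in $L_{\kappa+1}$ otherwise. The next proposition shows in particular that $\kappa$ is finite.

\begin{proposition}\label{prop:length}
If every directed path in $G$ has at most $\ell$ edges, then $\kappa(G)\le\ell/2$.
\end{proposition}
\begin{proof}
We show by induction on $j$ that if $w\notin Z$ and all paths from $w$ have at most $2j+2$ edges, then $w\in L_j$. If some option of $w$ is a sink, then $w\in L_0$. Otherwise, by~\eqref{eq:held}, some option $u$ has $y(u)\notin Z$. Then $y(u)$ is interior, so $j\ge1$. All paths from $y(u)$ have at most $2j$ edges, so~\ref{B2} holds by induction.
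\end{proof}

For games with long plays we use the following criterion. Given $y$, call $u$ \emph{simple} if at most one P-position reachable from $u$ lies outside $Z=Z(y)$.

\begin{proposition}\label{prop:simple}
Every simple position outside $Z$ lies in $L_1$. Every position with a simple option outside $Z\cup L_0$ lies in $L_2$.
\end{proposition}
\begin{proof}
Let $w\notin Z\cup L_0$ be simple. Either $w$ or one of its options is a P-position $z\notin Z$. All other P-positions reachable from $z$ lie in $Z$, so all other positions reachable from $z$ lie in $Z\cup L_0$. If $w=z$, use~\eqref{eq:held} to choose an option $u$ with $y(u)\notin Z$. If $w\ne z$, choose $u=z$, so that $y(u)$ is an N-position. In both cases \ref{B1} and \ref{B2} hold with $j=1$.

For the second statement, let $u\notin Z\cup L_0$ be a simple option. Then $u$ is interior and $y(u)\notin Z$. Every position reachable from $y(u)$ is simple, so~\ref{B2} holds with $j=2$.
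\end{proof}

\section{Main result}\label{sect:main}

Algorithm~\ref{alg:ga} plays $2\mu$ games per generation. We charge the same amount for the initial population, and so define its \emph{runtime} on $G$ to be
\[
T^G=2\mu\cdot\bigl(1+\min\{t\ge0:P_t\cap\Opt(G)\ne\emptyset\}\bigr).
\]
Our main theorem guarantees more than one optimal individual: most of the population becomes optimal.

\begin{theorem}\label{thm:main}
For every $p\in(1/2,2/3)$ there is a constant $C$ such that the following holds. Let $G$ be an impartial game with $n$ positions and $\kappa(G)\le\kappa$. Run Algorithm~\ref{alg:ga} on $f_G$ with
\[
0<\epsilon\le n^{-C(\kappa+1)}\qquad\text{and}\qquad\mu\ge\epsilon^{-C}.
\]
With probability at least $1-e^{-n}$, there is a generation $t\le1/\epsilon$ in which at least $9\mu/10$ individuals lie in $\Opt(G)$.
\end{theorem}

The proof maintains a set $Z$ of P-positions that the population has learned to defend. Outside $Z$, gene frequencies may fluctuate in ways that we do not try to predict. However, moves into $Z$ can hardly become less frequent, and moves that the population answers by entering $Z$ can hardly become more frequent. So there is a long interval in which a losing move of this kind persists only if the player making it almost never wins from that position. At such a position all mutations are nearly neutral, and every move accumulates. If no position could be added to $Z$, the accumulated moves would then produce too many wins, by the definition of $\kappa$.

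\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:model} with $N=d=n$, $\xi=\epsilon/(4n)$, $t_{\max}=\lfloor1/\epsilon\rfloor$, and $\mathcal{E}=\{\Opt(G)\}$. For large $C$, its conclusion holds with probability at least $1-e^{-n}$. We assume that it does, and the remaining argument is deterministic. Note that $A\ge\max\{n,256\}$, and that \ref{A4} gives
\begin{equation}\label{eq:mutation}
|q_{t+1}(u,B)-q'_t(u,B)|\le2\epsilon.
\end{equation}
Define $\zeta$, $\theta$, $\eta$, $H$, $\delta$, and $a$, in this order, by
\begin{equation}\label{eq:parameters}
\zeta=\frac1{16A^3},\quad nA(2\theta)^c=\zeta,\quad\eta=\frac\theta{2n^3},\quad H=\frac{32A^9}{\eta^3},\quad\delta^c=\frac1{16nA^2H},\quad a=\frac\delta{8nA}.
\end{equation}
Each is $n^{\pm O(1)}$, independently of $\kappa$ and $\epsilon$. For large $C$ we therefore have
\begin{equation}\label{eq:epsilon}
H\epsilon<\bigl(a^2/(4n)\bigr)^{\kappa+2}.
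\end{equation}
Put $T=\lfloor\eta/\epsilon\rfloor$ and $\tau=\lfloor\delta/\epsilon\rfloor$. Then $nT\le t_{\max}$, $T\ge\eta/(2\epsilon)$, and $\delta/(2\epsilon)\le\tau\le T/2$.

Say that $Z\subseteq V$ is \emph{$j$-secure at time $t$} if it contains all sinks, $F(Z)\subseteq\Int(G)$, and
\[
E_t(Z):=\sum_{u\in F(Z)}q_t(u,\overline Z)\le2jn^2\eta.
\]
The set of sinks is $0$-secure at time $0$. Suppose that $Z$ is $j$-secure at a time $t_0\le jT$, where $j<n$, and let $J=\{t_0,\ldots,t_0+T-1\}$. As $E_{t_0}(Z)<1$, every $u\in F(Z)$ has an option in $Z$. Hence $Z$ consists of P-positions, and $v_0\notin Z$.

At time $t$, call a move $u\to v$ \emph{common} if $q_t(u,v)\ge\eta$. Call it \emph{usual} if it is common and does not lead from $F(Z)$ to $\overline Z$. Call $w$ \emph{resigned} if two consecutive common moves lead from $w$ into $Z$. Finally, let $U_t$ be the probability that, in the play at time $t$, some player moves into $Z$ and nevertheless loses. We will prove three claims.

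\begin{claim}\label{clm:retain}
We have $E_t(Z)\le(2j+1)n^2\eta\le\theta$ for $t_0\le t\le t_0+T$, and $\sum_{t\in J}U_t\le1$.
\end{claim}

\begin{claim}\label{clm:accumulate}
There is a time $t^*\in J$ at which every resigned position $w$ satisfies $\Win_{t^*}(w)\le H\epsilon$ and $q_{t^*}(w,v)\ge\delta/(8n)$ for all $v\in F(w)$.
\end{claim}

\begin{claim}\label{clm:progress}
At time $t^*$, at least one of the following holds.
\begin{enumerate}[label=\textup{\textbf{C\arabic*}}]
\item\label{C1} Every usual move from $v_0$ leads into $Z$.
\item\label{C2} For some $z\notin Z$, every option of $z$ is interior and has all its usual moves leading into $Z$.
\end{enumerate}
\end{claim}

By Claim~\ref{clm:retain}, the moves that are not usual have total weight at most $n\eta+\theta\le2\theta$ at each position. So every interior position has a usual move. By \ref{A2} and~\eqref{eq:parameters}, a sample from $\rho_{t^*}$ consists entirely of usual moves with probability at least $1-\zeta$. If \ref{C1} holds, then every such strategy is optimal, as it moves into $Z$ on each of its turns. In that case \ref{A1} gives $\nu_{t^*}(\Opt(G))\ge1-\zeta-\xi\ge9/10$.

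If \ref{C2} holds, then $q_{t^*}(u,\overline Z)\le n\eta$ for each $u\in F(z)\setminus F(Z)$. Hence $E_{t^*}(Z\cup\{z\})\le E_{t^*}(Z)+n^2\eta$, and $Z\cup\{z\}$ is $(j+1)$-secure at time $t^*\le(j+1)T$. We then repeat the argument. The set can be enlarged at most $n-1$ times, so \ref{C1} holds by time $nT$. It remains to prove the claims.

\medskip\noindent\emph{Proof of Claim~\ref{clm:retain}.}
Suppose that a player moves into $Z$ and loses. After that player's last move into $Z$, the opponent moves to some $u\in F(Z)$, and the player then moves into $\overline Z$. Thus
\[
U_t\le\sum_{u\in F(Z)}\Lose_t(u,\overline Z),\qquad\text{while}\qquad\Lose_t(u,Z)\le U_t\quad\text{for every }u.
\]
Sum~\eqref{eq:lose} with $B=Z$ over $u\in F(Z)$, and use~\eqref{eq:mutation}. As long as $E_t(Z)\le\theta$, we obtain
\[
E_{t+1}(Z)\le E_t(Z)-\frac{U_t}{4A^2}+2A\zeta U_t+2n\epsilon=E_t(Z)-\frac{U_t}{8A^2}+2n\epsilon.
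\]
Since $2n\epsilon T\le n^2\eta$, the first assertion follows by induction. Summing over $J$ then gives $\sum_{t\in J}U_t\le8A^2\theta\le1$.

\medskip\noindent\emph{Proof of Claim~\ref{clm:accumulate}.}
For $u\in\Int(G)$, write $g_t(u)=q_t(u,Z)$. By \eqref{eq:lose} and~\eqref{eq:mutation},
\[
g_{t+1}(u)-g_t(u)\ge\frac{g_t(u)}{2A^2}\Lose_t(u)-3AU_t-2\epsilon.
\]
The negative terms sum to at most $4A$ over $J$, and $0\le g_t(u)\le1$. Therefore
\begin{equation}\label{eq:budget}
\sum_{t\in J}|g_{t+1}(u)-g_t(u)|\le9A,\qquad\sum_{t\in J}g_t(u)\Lose_t(u)\le10A^3.
\end{equation}
Next let $u$ be an interior option of $w$. We apply~\eqref{eq:win} at $w$ with $\overline B=\{u\}$. Since $\Win_t(w,\{u\})\le\Lose_t(u)$, this gives
\begin{equation}\label{eq:losing-move}
q_t(w,u)-q_{t+1}(w,u)\ge\frac{q_t(w,u)}{2A^2}\Win_t(w)-3A\Lose_t(u)-2\epsilon.
\end{equation}
Multiply by $g_t(u)$ and sum over $J$. By summation by parts and~\eqref{eq:budget}, the left side sums to at most $1+9A$. Hence
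\begin{equation}\label{eq:budget2}
\sum_{t\in J}g_t(u)q_t(w,u)\Win_t(w)\le2A^2(1+9A+30A^4+2)\le100A^6.
\end{equation}
Collect these quantities in
\[
\omega_t=\sum_{u\in\Int(G)}\Bigl(|g_{t+1}(u)-g_t(u)|+g_t(u)\Lose_t(u)+\sum_{w:\,u\in F(w)}g_t(u)q_t(w,u)\Win_t(w)\Bigr).
\]
By \eqref{eq:budget} and~\eqref{eq:budget2}, $\sum_{t\in J}\omega_t\le A^9$. At least $T/2$ times $t\in J$ satisfy $t\ge t_0+\tau$. Averaging over them, we find a time $t^*$ with
\begin{equation}\label{eq:quiet}
\omega_{t^*}+\frac1\tau\sum_{t\in J^*}\omega_t\le\frac{4A^9}T\le\frac{\eta^2H\epsilon}4,\qquad\text{where }J^*=\{t^*-\tau,\ldots,t^*-1\}.
\end{equation}
In particular, $\sum_{t\in J^*}\omega_t\le\eta^2H\delta/4\le\eta^2/(64A^2)$.

Let $w$ be resigned at time $t^*$, through common moves $w\to u\to z$ with $z\in Z$. As $g_{t^*}(u)\ge\eta$, the first term of $\omega_t$ shows that $g_t(u)\ge\eta/2$ throughout $J^*$. The second term then gives $\sum_{t\in J^*}\Lose_t(u)\le\eta/(32A^2)$. By~\eqref{eq:losing-move}, it follows that $q_t(w,u)\ge\eta-3\eta/(32A)-2\delta\ge\eta/2$ throughout $J^*$. The third term now gives $\Win_t(w)\le4\omega_t/\eta^2$ for $t\in J^*\cup\{t^*\}$. So, by~\eqref{eq:quiet},
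\begin{equation}\label{eq:few-wins}
\Win_{t^*}(w)\le H\epsilon,\qquad\sum_{t\in J^*}\Win_t(w)\le H\delta.
\end{equation}

Finally, fix $v\in F(w)$ and write $b_t=q_t(w,v)$. If $b_t\le\delta$, then \ref{A4} and~\eqref{eq:win} with $B=\{v\}$ give
\[
b_{t+1}\ge b_t-2A^2\delta^c\Win_t(w)-\epsilon\delta+\frac\epsilon n-\xi\ge b_t+\frac\epsilon{2n}-\frac{\Win_t(w)}{8nH}.
\]
By~\eqref{eq:few-wins}, the last term sums to at most $\delta/(8n)$ over $J^*$. If $b_t\le\delta$ for all $t\in J^*$, then $b_{t^*}\ge\tau\epsilon/(2n)-\delta/(8n)\ge\delta/(8n)$. Otherwise, let $t$ be the last time in $J^*$ with $b_t>\delta$. Then $b_{t+1}\ge\delta/4$ by \ref{A3} and \ref{A4}, and so $b_{t^*}\ge\delta/4-\delta/(8n)\ge\delta/(8n)$.

\medskip\noindent\emph{Proof of Claim~\ref{clm:progress}.}
All plays in this proof are at time $t^*$. Suppose that \ref{C1} and \ref{C2} both fail. Define $y\in\X_G$ by choosing a usual move at each interior position, leading outside $Z$ whenever possible. Usual moves from $F(Z)$ lead into $Z$, and \ref{C2} fails, so $Z$ satisfies~\eqref{eq:held}. Thus $Z=Z(y)$, and we take brink positions and the sets $L_i$ with respect to $y$.

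By~\eqref{eq:next-move}, whatever the history, each usual move is chosen with probability at least $\eta/A\ge a$. By Claim~\ref{clm:accumulate}, the bound $a$ also holds for every move from a resigned position. Furthermore, after any history, all remaining moves are usual with probability at least $1-\zeta\ge1/2$. A player who moves into $Z$ wins if all later moves are usual.

Let $r(w)$ be the probability that the play visits $w$. Let $r_i$ be the maximum of $r(w)$ over resigned $w\in L_i$, or $0$ if there is no such $w$. We show by induction that
\begin{equation}\label{eq:reach}
r_i\le H\epsilon\,(4n/a^2)^{i+1}.
\end{equation}
If $w\in L_0$ is resigned, then the player at $w$ moves into $Z$ and wins with conditional probability at least $a/2$. Hence $r(w)a/2\le\Win_{t^*}(w)\le H\epsilon$, which proves the case $i=0$.

Now let $w\in L_i\setminus L_{i-1}$ be resigned, and take $u$ satisfying \ref{B1} and \ref{B2}. With probability at least $r(w)a^2/2$, the play passes consecutively through $w$, $u$, and $y(u)$, and uses only usual moves afterwards. Consider its first visit to $Z$ after $y(u)$, which exists because $Z$ contains the sinks. If this visit comes immediately after $y(u)$, then the player who moved at $w$ wins. Otherwise, the position two moves before it is resigned, on the brink, and reachable from $y(u)$. It therefore lies in $L_{i-1}$. We conclude that
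\[
r(w)a^2/2\le H\epsilon+nr_{i-1},
\]
and~\eqref{eq:reach} follows.

Since \ref{C1} fails, neither $v_0$ nor $y(v_0)$ lies in $Z$. With probability at least $a/2$, the play begins with the move to $y(v_0)$ and uses only usual moves. It then visits a resigned brink position two moves before first entering $Z$. All brink positions lie in $L_\kappa$, so $r_\kappa\ge a/(2n)\ge a^2/(4n)$. Together with~\eqref{eq:reach}, this contradicts~\eqref{eq:epsilon}.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $p\in(1/2,2/3)$. In Theorem~\ref{thm:main}, take $\epsilon=n^{-C(\kappa+1)}$ and $\mu=\lceil\epsilon^{-C}\rceil$. Then $T^G\le n^{O(\kappa+1)}$ with probability at least $1-e^{-n}$.
\end{corollary}
\begin{proof}
The conclusion of Theorem~\ref{thm:main} implies that $T^G\le2\mu(1+1/\epsilon)$.
\end{proof}

\section{The role of switchability}\label{sect:switch}

\subsection{A lower bound}

We construct a game in which one player sets a test and the other attempts it. Given $m$ and $D$, the game $\textsc{Test}_m^D$ has positions $v_0$, $r$, $e$, positions $a_i,b_i$ for $1\le i\le m$, and positions $c_j,d_j$ for $1\le j\le D$. Its moves are
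\[
v_0\to r,\quad r\to a_i,\quad r\to d_j\to e\to a_m,\quad a_i\to b_i,\quad a_i\to c_j\to b_1,\quad b_i\to a_{i-1}\ (i\ge2),
\]
and its only sink is $b_1$. The second player moves at $r$, and thereby chooses the position $a_i$ at which the first player must begin. The first player $x$ then wins exactly when $x(a_l)=b_l$ for all $l\le i$. So $x$ is optimal exactly when $x(a_i)=b_i$ for every $i$.

Every position is within distance three of $v_0$. By Theorem~\ref{thm:BL}, we have $\overline{s}\le3$, and UMDA solves the game in polynomial time. However, most moves from $r$ lead to the hardest test. Without margins, easy tests are removed as soon as they are passed, and mutation replaces them too slowly to sustain learning.

\begin{theorem}\label{thm:lower}
For every $p\in(1/2,2/3)$ there is a constant $C$ such that the following holds for all sufficiently large $m$. For some $D$, the game $G=\textup{\textsc{Test}}_m^D$ has $n\le m^C$ positions, and for every $\epsilon\in(0,1/2]$ and $\mu\ge(n/\epsilon)^C$,
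\[
\prob(T^G\le2^{m/2})\le2^{1-m/2}.
\]
\end{theorem}
\begin{proof}
Only $N=m+1$ positions have more than one option. Let $A=N^{C_0}$, define $\theta$ by $A\theta^c=1/1000$, and take $D=\lceil40m^2A^4/\theta\rceil$. We may assume that $\mu\le2^{m/2}$, and hence that $\epsilon\ge2^{-m/2}$. Apply Proposition~\ref{prop:model} with $d=n$, $\xi=\epsilon/D$, and $t_{\max}=\lceil2^{m/2}\rceil$, letting $\mathcal{E}$ consist of the $m$ sets $\{x:x(a_i)=b_i\}$. Since $\sqrt\mu\ge n\ge m^2$, its conclusion fails with probability at most $2^{-m/2}$. Suppose that it holds.

Let $B=\{d_1,\ldots,d_D\}$, and define
\[
\Phi_t=\sum_{i=1}^mq_t(a_i,b_i)+8mA^3\,q_t(r,\overline B).
\]
We show by induction that $\Phi_t\le\theta$ for all $t\le t_{\max}$. As $\rho_0$ is uniform, \ref{A2} gives $\Phi_0\le9mA^3\cdot Am/D\le\theta$.

Suppose that $\Phi_t\le\theta$, and let $W_t=\Lose_t(r)$ be the probability that the first player wins. By \ref{A2}, a sample from $\rho_t$ is optimal with probability at most $(A\theta^c)^m\le2^{-m}$. Thus $\Lose_t(r,B)\le2^{-m}$, and~\eqref{eq:lose} gives
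\[
q'_t(r,\overline B)\le q_t(r,\overline B)-\frac{W_t}{4A^2}+3A2^{-m}.
\]
Only the first player moves at $a_i$. Applying~\eqref{eq:win} to the set $\{c_1,\ldots,c_D\}$ therefore gives
\[
q'_t(a_i,b_i)\le q_t(a_i,b_i)+2AW_t.
\]
The terms involving $W_t$ cancel in $\Phi$. By \ref{A4}, for large $m$,
\[
\Phi_{t+1}\le(1-\epsilon)\Phi_t+24mA^42^{-m}+9mA^3\cdot\frac{2m\epsilon}D\le(1-\epsilon)\Phi_t+\epsilon\theta\le\theta.
\]

By \ref{A1} and \ref{A2}, each move $a_i\to b_i$ consequently has frequency at most $1/500$ in $P_t$. Its probability under $\psi_{t+1}$ is then at most $\frac43\cdot\frac1{500}+\frac1D\le\frac1{192}$. So, with these moves as the marked values, the events $\mathcal{G}_t$ of Lemma~\ref{lm:rare} hold for all $t\le t_{\max}$ whenever the conclusion of Proposition~\ref{prop:model} does. If $T^G\le2^{m/2}$, then one of the first $2^{m/2}$ individuals is optimal. By Lemma~\ref{lm:rare} and a union bound, this has probability at most $2^{-m/2}+2^{m/2}2^{-m}$.
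\end{proof}

A simpler variant shows that the linear dependence on $\kappa$ in the exponent of Corollary~\ref{cor:main} cannot be improved, whatever the parameters. Start the game at $a_m$ and delete the unreachable positions. Then $n=2m+D$, and $\kappa\le m$ by Proposition~\ref{prop:length}. Until an optimal strategy appears, the run agrees with a run on the constant function $f=-1$, in which every individual is uniformly distributed. Hence $T^G\ge(D+1)^m/2$ with probability at least $1/2$. For $D\ge2m$, this is $n^{\Omega(m)}$.

\subsection{Random openings}\label{sect:openings}

Now suppose that each training game starts from an independent random position, with $x$ moving first from there. Call a strategy \emph{perfect} if it moves to a P-position from every N-position. Every perfect strategy is optimal.

\begin{theorem}\label{thm:openings}
For every $p\in(1/2,2/3)$ there is a constant $C$ such that the following holds. Suppose that the starting position has a fixed distribution that gives every interior position probability at least $\sigma>0$. Let $0<\epsilon\le\sigma n^{-C}$ and $\mu\ge\epsilon^{-C}$. With probability at least $1-e^{-n}$, there is a generation $t\le n^C\log(1/\epsilon)/\sigma$ in which at least $9\mu/10$ individuals are perfect.
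\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:model} with $N=d=n$, $\xi=\epsilon/(4n)$, and $t_{\max}=\lceil\epsilon^{-2}\rceil$, letting $\mathcal{E}$ contain only the set of perfect strategies. Take $\zeta$ and $\theta$ from~\eqref{eq:parameters}, and let $B$ be the set of P-positions. Fix an N-position $u$, and say that a position is \emph{below} $u$ if it is reachable from an option of $u$. Suppose that, from some time onwards, $q_t(u',\overline B)\le\theta$ for every N-position $u'$ below $u$. Write $q_t=q_t(u,B)$.

Call a strategy \emph{faulty} if it moves into $\overline B$ from some N-position below $u$. In the exchange experiment at $u$, let $Q_0$ be the event that $x$ is called on to move at $u$. Let $Q$ be the event that in addition $x'(u)\in B$ and $x(u)\notin B$. Neither event depends on the genes below $u$, so \ref{A2} gives $\prob(Q,\ y\text{ faulty})\le\zeta\prob(Q)$. If $q_t\ge1/2$, then \ref{A2} also gives
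\[
\prob(Q,\ x\text{ faulty})\le\zeta\,\prob(Q_0,\ x(u)\notin B)\le2A\zeta\,\prob(Q).
\]
If $q_t<1/2$, the same bound follows by using the event $x'(u)\in B$ in the middle term.

When $Q$ holds and neither $x$ nor $y$ is faulty, $x'$ wins and $x$ loses. Hence $\Gamma^+\ge(1-3A\zeta)\prob(Q)$. When $Q$ holds, $x$ can win only if $y$ is faulty, so $\Gamma^-\le\zeta\prob(Q)$. Games that start at $u$ give $\prob(Q)\ge\sigma q_t(1-q_t)/(2A^2)$. Therefore, by~\ref{A3},
\[
q'_t(u,B)\ge q_t+\frac{\prob(Q)}{2A}\ge q_t+\beta q_t(1-q_t),\qquad\text{where }\beta=\frac\sigma{4A^3}.
\]
By~\ref{A4}, we have $q_{t+1}\ge\epsilon/(2n)$ and $q_{t+1}\ge q_t+\beta q_t(1-q_t)-2\epsilon q_t$. For large $C$ we have $\epsilon\le\beta\theta/8$. So if $1-q_t\ge\theta/2$ then $q_{t+1}\ge q_t+\beta q_t(1-q_t)/2$, and otherwise $1-q_{t+1}\le\theta$. It follows that after $O(\beta^{-1}\log(n/\epsilon))$ further generations, $1-q_t\le\theta$ holds permanently up to time $t_{\max}$.

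Apply this to the N-positions in reverse topological order. After $O(n\beta^{-1}\log(n/\epsilon))$ generations, a sample from $\rho_t$ is perfect with probability at least $1-\zeta$, by~\ref{A2}. The result follows from~\ref{A1}.
\end{proof}

A \emph{random opening} chooses $j$ uniformly from $\{0,\ldots,n-1\}$ and makes $j$ uniformly random moves from $v_0$, stopping early at a sink. It ends at an interior position $v$ with probability $1/n$ times the probability that uniformly random play visits $v$. Theorem~\ref{thm:BL}(ii) thus allows us to take $\sigma=\Delta^{-\overline{s}}/n$.

\begin{corollary}\label{cor:openings}
Fix $p\in(1/2,2/3)$. With random openings and suitable $\epsilon$ and $\mu$, Algorithm~\ref{alg:ga} satisfies $T^G\le(n\Delta^{\overline{s}})^{O(1)}$ with probability at least $1-e^{-n}$.
\end{corollary}

\section{Applications}\label{sect:apps}

Every runtime bound in this section holds with probability at least $1-e^{-n}$, for fixed $p\in(1/2,2/3)$ and suitable $\epsilon$ and $\mu$. We bound $\kappa$ before adding any forced first move, which does not affect the stated runtimes. Random openings are used only in Section~\ref{sect:apps-openings}.

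\subsection{Subtraction Nim}

The positions of $\textsc{SubtractionNim}_n^k$ are $0,\ldots,n-1$, and a move subtracts between $1$ and $k$.

\begin{proposition}
Subtraction Nim has $\kappa\le1$. Its runtime is therefore $n^{O(1)}$, with an exponent independent of $k$.
\end{proposition}
\begin{proof}
The P-positions are the multiples of $k+1$. If $z>0$ lies in $Z(y)$, then so does $z-(k+1)$, which is the only P-position among the options of $z-1$. Thus $Z(y)$ consists of all multiples of $k+1$ up to some $m$. Every brink position is at most $m+2k<m+2(k+1)$, and hence simple. Apply Proposition~\ref{prop:simple} and Corollary~\ref{cor:main}.
\end{proof}

\subsection{Two-heap Nim and Wythoff's game}

In two-heap Nim, a move reduces one of two heaps by any positive amount. Wythoff's game also allows both heaps to be reduced by the same amount. In both games, the P-positions are $(a_i,b_i)$ and $(b_i,a_i)$ for $i\ge0$. For Nim, $a_i=b_i=i$. For Wythoff's game, $a_i=\lfloor i(1+\sqrt5)/2\rfloor$ and $b_i=a_i+i$~\cite{W}.

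\begin{proposition}
For any initial heap sizes, two-heap Nim and Wythoff's game have $\kappa\le2$. Their runtimes are therefore $n^{O(1)}$.
\end{proposition}
\begin{proof}
Let $Z=Z(y)$ and $w=(w_1,w_2)\notin Z\cup L_0$. Some P-position outside $Z$ is reachable from $w$. Choose a coordinatewise minimal one, $z$. By symmetry, assume that $z=(a_i,b_i)$. Put $u=(a_i,w_2)$, which is $w$ or an option of $w$.

Every P-position $(a,b)$ with $a\le a_i$ satisfies $b\le b_i$ and $b-a\le b_i-a_i$. By the minimality of $z$, it follows that $u$ is simple. If $u=z$, then $u\notin Z\cup L_0$. Otherwise $w_2>b_i$, and $u$ is an N-position. A move from $u$ to a P-position must then reduce the second heap, and cannot preserve the difference $w_2-a_i$. So $z$ is the only P-position among the options of $u$, and again $u\notin Z\cup L_0$. Proposition~\ref{prop:simple} gives $w\in L_2$.
\end{proof}

\subsection{Chomp and Turning Turtles}

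In $\textsc{Chomp}_m$, a move removes from an $m\times m$ board one square, other than the lower-left one, together with all squares weakly above and to its right. Here $n=\binom{2m}m-1$. In $\textsc{TurningTurtles}_m$, a row of $m$ coins initially shows heads. A move turns one head to a tail, and may also reverse one coin to its left. Here $n=2^m$.

\begin{proposition}
Chomp and Turning Turtles have $\kappa=O(\log^2n)$. Their runtimes are therefore $n^{O(\log^2n)}$.
\end{proposition}
\begin{proof}
Every move in Chomp removes a square. Every move in Turning Turtles reduces the sum of the indices of the heads, numbered from the left. So both games last at most $m^2$ moves, where $m=O(\log n)$. Apply Proposition~\ref{prop:length}.
\end{proof}

\subsection{Games with random openings}\label{sect:apps-openings}

In Silver Dollar, $k$ coins start on the rightmost of $m$ squares, and a move slides one coin left without meeting another. Nim with $k$ heaps is the evident extension of the two-heap game.

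\begin{proposition}
With random openings, the runtime is polynomial in $n$ for Turning Turtles, for Nim with any number of initially equal heaps, and for Silver Dollar with a fixed number of coins.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:openings}, it suffices to show that uniformly random play visits each position with probability $n^{-O(1)}$.

Turning Turtles has $\Delta\le m^2$. A position with $j$ tails is reached by turning those coins over in pairs, with one single turn at the end if $j$ is odd. There are at least $j!/2^j$ such sequences of $\lceil j/2\rceil$ moves. The probability is thus at least $j!\,2^{-j}m^{-j-1}\ge(2e)^{-m}/m$.

Nim with $k$ heaps of size $m$ has $n=(m+1)^k$ and $\Delta\le km$. A position in which $j$ heaps have changed is reached by $j!$ sequences of $j$ moves. The probability is thus at least $j!\,(km)^{-j}\ge(em)^{-k}\ge n^{-3}$.

Silver Dollar has $n=\binom mk$ and $\Delta\le m$. Every position is reached in at most $k$ moves by placing the coins from left to right, so the probability is at least $m^{-k}$.
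\end{proof}

For Turning Turtles, the bound in~\cite{BL} is $n^{O(\log n)}$. The improvement here comes from the openings, and should not be read as an advantage of Algorithm~\ref{alg:ga} over UMDA.

\section{Concluding remarks}

Theorem~\ref{thm:main} shows that selection, two-parent crossover, and mutation can sustain an arms race all the way to optimal play. Theorem~\ref{thm:lower} shows that guarantees for UMDA do not automatically carry over to such algorithms. In both proofs, the decisive question is whether a mutation that tests the opponent costs its carrier anything.

Several questions remain. The condition $p<2/3$ ensures that crossover separates genes faster than selection can associate them, and we do not know whether Theorem~\ref{thm:main} holds for $p=1$. Our analysis depends on crossover, but we have not shown that crossover is necessary. Theorem~\ref{thm:lower} does not cover small populations, in which genetic drift may provide further exploration. Finally, we have no polynomial bound without random openings for Nim with three heaps or for Silver Dollar in general. The refutation depth allows for every strategy $y$, including ones that coevolution may never produce, so progress on these games may require a closer description of which partial solutions actually arise.

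\begin{thebibliography}{99}\small
\bibitem{ARV} S.~Arora, Y.~Rabani, and U.~Vazirani. Simulating quadratic dynamical systems is PSPACE-complete. In \emph{Proceedings of STOC}, 1994.
\bibitem{BE} N.~H. Barton and A.~M. Etheridge. The relation between reproductive value and genetic contribution. \emph{Genetics}, 188, 2011.
\bibitem{BL} A.~Benford and P.~K. Lehre. A general upper bound for the runtime of a coevolutionary algorithm on impartial combinatorial games. arXiv:2409.04177, 2024.
\bibitem{BL2} A.~Benford and P.~K. Lehre. Why playing against diverse and challenging opponents speeds up coevolution: A theoretical analysis on combinatorial games. In \emph{Advances in Neural Information Processing Systems 38}, 2025.
\bibitem{CB} J.~Cartlidge and S.~Bullock. Combating coevolutionary disengagement by reducing parasite virulence. \emph{Evolutionary Computation}, 12, 2004.
\bibitem{CLPV} E.~Chastain, A.~Livnat, C.~Papadimitriou, and U.~Vazirani. Algorithms, games, and evolution. \emph{Proceedings of the National Academy of Sciences}, 111, 2014.
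\bibitem{CDEL} D.~Corus, D.-C. Dang, A.~V. Eremeev, and P.~K. Lehre. Level-based analysis of genetic algorithms and other search processes. \emph{IEEE Transactions on Evolutionary Computation}, 22, 2018.
\bibitem{GD} D.~E. Goldberg and K.~Deb. A comparative analysis of selection schemes used in genetic algorithms. In \emph{Foundations of Genetic Algorithms}, 1991.
\bibitem{Hal} J.~B.~S. Haldane. The effect of variation on fitness. \emph{The American Naturalist}, 71, 1937.
\bibitem{H} S.~Hart. Evolutionary dynamics and backward induction. \emph{Games and Economic Behavior}, 41, 2002.
\bibitem{L} P.~K. Lehre. Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. In \emph{Proceedings of GECCO}, 2022.
\bibitem{LL} P.~K. Lehre and S.~Lin. Towards runtime analysis of population-based co-evolutionary algorithms on sparse binary zero-sum games. In \emph{Proceedings of AAAI}, 2025.
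\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{N} T.~Nagylaki. The evolution of multilocus systems under weak selection. \emph{Genetics}, 134, 1993.
\bibitem{NS} G.~N\"oldeke and L.~Samuelson. An evolutionary analysis of backward and forward induction. \emph{Games and Economic Behavior}, 5, 1993.
\bibitem{RRS} Y.~Rabani, Y.~Rabinovich, and A.~Sinclair. A computational view of population genetics. \emph{Random Structures \& Algorithms}, 12, 1998.
\bibitem{RB} C.~D. Rosin and R.~K. Belew. New methods for competitive coevolution. \emph{Evolutionary Computation}, 5, 1997.
\bibitem{SB} R.~S. Sutton and A.~G. Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.
\bibitem{V} M.~D. Vose. \emph{The Simple Genetic Algorithm: Foundations and Theory}. MIT Press, 1999.
\bibitem{W} W.~A. Wythoff. A modification of the game of Nim. \emph{Nieuw Archief voor Wiskunde}, 7, 1907.
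\end{thebibliography}

\appendix
\section{Preliminary results}

The proof of Proposition~\ref{prop:model} uses the bounded differences inequality.

\begin{theorem}[\cite{McD}]\label{thm:mcdiarmid}
Let $Y$ be a function of $\mu$ independent random variables that changes by at most $b$ when one variable is changed. Then $\prob(|Y-\E Y|\ge a)\le2\exp(-2a^2/(\mu b^2))$ for every $a>0$.
\end{theorem}

The proof of Theorem~\ref{thm:lower} uses the fact that crossover seldom assembles many rare values in one individual.

\begin{lemma}\label{lm:rare}
Run Algorithm~\ref{alg:ga} with $p\in(1/2,2/3)$ and $\mu\ge24m$. Fix $m$ genes, each with at least $192$ values, and mark one value of each. Let $\mathcal{G}_t$ be the event that every marked value has probability at most $1/192$ under each of $\psi_0,\ldots,\psi_t$. Then, for all $t$ and $j$,
\[
\prob(\mathcal{G}_t\text{ holds and }P_t(j)\text{ carries all $m$ marked values})\le2^{-m}.
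\]
\end{lemma}
\begin{proof}
For a set $S$ of the fixed genes, let $\psi[S]$ be the probability under $\psi$ that all genes in $S$ have their marked values. We prove by induction on $t$ that, for all pairwise disjoint non-empty sets $S^1,\ldots,S^r$,
\begin{equation}\label{eq:moments}
\E\Bigl[\one_{\mathcal{G}_t}\prod_{l=1}^r\psi_t[S^l]\Bigr]\le\prod_{l=1}^r\frac{2^{-|S^l|}}{24}.
\end{equation}
The lemma follows by taking $r=1$, as $\mathcal{G}_t$ is determined before $P_t$ is sampled. The case $t=0$ is immediate.

Assume~\eqref{eq:moments} for $t$. The product $\prod_l\nu_t[S^l]$ is obtained by choosing one uniform member of $P_t$ for each set, independently. Condition on the chosen indices, merge sets that receive the same index, and apply~\eqref{eq:moments}. Each distinct index contributes a factor $1/24$, and each index repeats an earlier one with conditional probability at most $m/\mu\le1/24$. Hence
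\begin{equation}\label{eq:moments2}
\E\Bigl[\one_{\mathcal{G}_t}\prod_{l=1}^r\nu_t[S^l]\Bigr]\le\prod_{l=1}^r\frac{2^{-|S^l|}}{12}.
\end{equation}

Now consider the product in~\eqref{eq:moments} at time $t+1$. On $\mathcal{G}_{t+1}$, a factor with $|S|\le3$ is at most $1/192\le2^{-|S|}/24$. For a factor with $|S|\ge4$, split $S$ into the mutated genes $S_0$ and the unmutated genes $S'$ and $S''$ supplied by the two parents. Given this split, the probability that all of $S$ is marked is at most $192^{-|S_0|}$, times a factor $\frac43\nu_t[R]$ for each non-empty $R\in\{S',S''\}$. Expand the product over all splits, replace $\mathcal{G}_{t+1}$ by $\mathcal{G}_t$, and apply~\eqref{eq:moments2}. Each such $S$ then contributes at most $2^{-|S|}$ times the mean of $96^{-|S_0|}9^{-k}$, where $k$ is the number of non-empty sets among $S'$ and $S''$. The case $S_0=\emptyset$ and $k=1$ has probability at most $1/8$. So this mean is at most $\frac1{96}+\frac1{72}+\frac1{81}<\frac1{24}$, which completes the induction.
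\end{proof}

\end{document}
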